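# Reconstructing Depth-4 Multilinear Circuits by Isolating a Gate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Bhargava, Saraf and Volkovich: for fixed $k$, a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$ over a finite field $\mathbb F$ can be reconstructed, deterministically and properly, in time quasi-polynomial in $s$ and $|\mathbb F|$.

We show that, unless two multiplication gates can be merged, there is a small Hamming ball on which all gates but one vanish. The surviving gate can be read off from that ball. The same fact supplies the identity test that the algorithm needs. The power of $\log s$ in the exponent drops from $2^{2^{k+1}}$ to $9^k$.

## 1 Introduction

In the reconstruction problem we may evaluate an unknown arithmetic circuit at points of our choice, and we must produce a circuit for the same polynomial. The algorithm is *proper* if its output lies in the same class as its input. A deterministic algorithm must in particular recognize the zero polynomial, so it also solves black-box polynomial identity testing (PIT).

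This paper concerns multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits. Such a circuit of size $s$ has the form
$$C=F_1+\dots+F_k,\qquad F_i=\prod_j P_{ij},$$
where each $P_{ij}$ is multilinear with at most $s$ monomials, and the factors of any one gate $F_i$ use disjoint sets of variables. Gupta, Kayal and Lokam [GKL12] reconstructed these circuits for $k=2$ and asked about larger $k$. Bhargava, Saraf and Volkovich [BSV20] answered the question. We reprove their theorem from first principles.

### 1.1 Our Result

Logarithms are to base 2, and as usual $n,k\le s$. Constants in $O(\cdot)$ are absolute.

**Theorem 1.** *There is a deterministic algorithm that receives $n,s,k$ and a black box for an $n$-variate multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit $C$ of size at most $s$ over a finite field $\mathbb F$, and outputs an equivalent multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit over $\mathbb F$. Its running time is $|\mathbb F|^{O(N)}$ and its output has size $2^{O(N)}$, where $N=(8k\log s)^{9^k}$.*

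*In particular, the time is at most $|\mathbb F|^{(\log s)^{f(k)}}$ and the size is at most $2^{(\log s)^{f(k)}}$, for $f(k)=2^{2^{k+1}}$.*

The last sentence is Theorem 1 of [BSV20].

**Remark 1.1.** As in [BSV20], the black box may be queried over an extension field when $\mathbb F$ is small. We do this only if $|\mathbb F|\le 8kn^3$; their threshold is about $20kn^3$. The output is always over $\mathbb F$.

**Remark 1.2.** The bounds involving $f(k)$ are asymptotic in $s$. We prove them for all $s$ above an absolute constant, uniformly in $k$. Below that constant $n$ is bounded, and interpolation on $\{0,1\}^n$ takes $O(1)$ field operations. Theorem 5.1 gives a finer bound on the output.

### 1.2 Related Work

Polynomial-time algorithms are known for $k=1$ [SV10] and $k=2$ [GKL12, Vol17]. For general $k$, the only earlier proof we know is that of [BSV20]. Later work treats other models, including depth-3 circuits and tensors [BSV21, PSV24, BS25, SSV25] and sums of powers [KST26].

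The proof in [BSV20] follows the project-and-lift approach of Karnin and Shpilka [KS09]. It guesses a projection of one gate and transports that projection along a sequence of hybrid points. Each step calls the reconstruction algorithm for $k-1$ gates, and is justified by the sparsity bound for depth-4 identities of Saraf and Volkovich [SV18]. Berlekamp–Welch decoding along lines then gives a black box for the gate, which is learned with [KS01, SV10]. Wrong guesses are removed by the PIT algorithm of [SV18].

The present proof has no lifting stage. It needs no sparsity bound for identities, no uniqueness argument for sums of gates, no hybrids, no noisy interpolation, and no imported algorithm for PIT, sparse interpolation or factoring. Its new ingredient is the isolating point of Lemma 4.2, together with the greedy construction of that point.

The following ideas are borrowed. We prove each in the form we need.

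- Merging close gates, subtracting one gate at a time, and testing a list of candidates come from [BSV20], building on [KS09].
- The $2\times2$ resultants in Lemma 4.2 are essentially the operator $D_j$ of [GKL12, KMSV13, SV18, BSV20].
- Removing a gate by making one of its factors vanish is standard in depth-3 reconstruction [Shp09, KS09].
- Lemma 3.2 is known; see [For15] and [FSV17, Lemma 5.8]. Lemma 3.4 uses the generator of Shpilka and Volkovich [SV15].
- The commutator test in Lemma 5.3 is from [SV10].
- Lemma 5.2 is a form of Reed–Muller syndrome decoding (compare [KP18]). Its proof imitates the usual recursive decoders [Dum04].

### 1.3 Organization

Section 2 sketches the argument, and Section 3 collects elementary facts. Section 4 proves the structural lemma. Section 5 gives the algorithm and its analysis, and Section 6 lists open questions.

## 2 Overview of Proof

Let $\ell=\lceil\log s\rceil$. A single gate $F$ can be recovered from its values within Hamming distance $2\ell$ of a point $b$, provided $F(b)\ne0$ and $b$ has no zero coordinate. We therefore look for such a point around which the other gates vanish.

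### 2.1 The case of two gates

Let $C=F_1+F_2$, where $F_1$ has no more non-monomial irreducible factors than $F_2$. If only a few of these factors of $F_2$ fail to divide $F_1$, then taking out the gcd turns $C$ into one gate of quasi-polynomial size.

Otherwise we make $2\ell+1$ factors of $F_2$ vanish at $b$. They use disjoint variables, so changing $2\ell$ coordinates leaves one of them zero. Hence $C=F_1$ on the whole ball.

The difficulty is to keep $F_1(b)\neq0$. For example, making both $x_1-1$ and $x_2-1$ vanish also kills $x_1-x_2$. We fix the coordinates of $b$ one at a time, and refuse any value that would kill $F_1$. Each refusal halves the number of monomials in a factor of $F_1$. This keeps refusals rare, and leaves enough factors of $F_2$ available.

The resulting point lies in an explicit set of quasi-polynomial size, so the algorithm can try every point of that set.

### 2.2 The case of general $k$

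The same pass over the coordinates handles all the other gates at once. So we can always either merge two gates, or learn one and subtract it. After $k$ steps we have a list of circuits, one of which is correct.

To find it, observe that a sum of gates is nonzero at a point where exactly one gate is nonzero. Our explicit set is therefore also a hitting set.

## 3 Preliminaries

Let $\mathbb K$ be the smallest extension of $\mathbb F$ (possibly $\mathbb F$ itself) with $q=|\mathbb K|>8kn^3$. Points lie in $\mathbb K^n$, and $\mathbb K^*=\mathbb K\setminus\{0\}$.

### 3.1 Polynomials

We identify a variable with its index. For a point $a$ and $J\subseteq[n]$, let $g_{a,J}$ be the polynomial obtained from $g$ by setting $x_i=a_i$ for all $i\notin J$. Let $B(b,\rho)$ be the set of points that differ from $b$ in at most $\rho$ coordinates. If $g$ is multilinear, its values on $B(b,\rho)$ give every $g_{b,J}$ with $|J|\le\rho$ by interpolation. We write $\partial_x$ for the formal partial derivative.

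### 3.2 Sparse Polynomials

Let $\|g\|$ be the number of monomials of $g$, and call $g$ *$S$-sparse* if $\|g\|\le S$. Substituting constants never increases $\|g\|$. If $g=uv$ is nonzero and multilinear, then $u$ and $v$ are multilinear and variable-disjoint, so $\|g\|=\|u\|\,\|v\|$.

**Definition 3.1.** An *$\ell$-product* is a product of variable-disjoint, $2^\ell$-sparse multilinear polynomials over $\mathbb F$. Constant factors, including $0$, are allowed.

Irreducible factors are always taken over $\mathbb F$ and up to scalars. Those of a nonzero $\ell$-product are variable-disjoint and $2^\ell$-sparse.

**Lemma 3.2.** *Let $\ell\ge0$ be an integer, let $g\ne0$ be $2^\ell$-sparse (not necessarily multilinear), and let $a\in(\mathbb K^*)^n$. Then $g_{a,J}\neq0$ for some $J$ with $|J|\le\ell$.*

*Proof.* Use induction on $n$, the case $n=0$ being trivial. If $g|_{x_n=a_n}\ne0$, apply the hypothesis to this polynomial. Otherwise write $g=\sum_e g_ex_n^e$. Since $a_n\ne0$, at least two of the $g_e$ are nonzero, so some nonzero $g_e$ is $2^{\ell-1}$-sparse. Take the set given by the hypothesis for $g_e$ and add $n$ to it. $\square$

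### 3.3 An Explicit Set of Points

Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb K$. Let $v(y)$ be the vector of $n$ polynomials of degree less than $n$ such that $v(\alpha_i)$ is the $i$-th unit vector.

**Definition 3.3.** The set $H_t\subseteq\mathbb K^n$ is the image of $\mathbb K^{2t}$ under the map
$$G_t(y,z)=(1,\dots,1)+z_1v(y_1)+\dots+z_tv(y_t).$$

Thus $|H_t|\le q^{2t}$, and changing at most $u$ coordinates of a point of $H_t$ gives a point of $H_{t+u}$. In particular $H_t\subseteq H_{t+1}$.

**Lemma 3.4.** *Let $\Phi$ be a product of nonzero $2^t$-sparse polynomials, with $\deg\Phi\le 8kn^2$. Then $\Phi$ is nonzero at some point of $H_t$.*

*Proof.* Let $g$ be one of the factors, and take $J$ from Lemma 3.2 with $a=(1,\dots,1)$. Set $y_1,\dots,y_{|J|}$ to the $\alpha_i$ with $i\in J$, and set $z_j=0$ for $j>|J|$. This turns $g\circ G_t$ into a translate of $g_{a,J}$, so $g\circ G_t\ne0$. Hence $\Phi\circ G_t$ is a nonzero polynomial of degree at most $8kn^3<q$, and it cannot vanish on all of $\mathbb K^{2t}$. $\square$

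## 4 Depth-4 Multilinear Circuits

**Definition 4.1.** Let $\mathcal C(r,\ell)$ be the set of polynomials that are sums of at most $r$ $\ell$-products. In particular $\mathcal C(0,\ell)=\{0\}$.

A multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$ computes a member of $\mathcal C(k,\lceil\log s\rceil)$. The next lemma is the only fact about sums of gates that we need.

**Lemma 4.2 (Merge or isolate).** *Let $1\le r\le2k$, $\ell\ge1$ and $m=12k\ell^2$. Every $g\in\mathcal C(r,\ell)$ satisfies at least one of the following.*

1. *$g\in\mathcal C(r-1,m\ell)$.*
2. *There are an $\ell$-product $F$ and a point $b\in H_m\cap(\mathbb K^*)^n$ such that $g-F\in\mathcal C(r-1,\ell)$, $F(b)\ne0$, and $g$ agrees with $F$ on $B(b,2\ell)$.*

*Proof.* Suppose that (1) fails. Then $g=F_1+\dots+F_r$ with each $F_j$ a nonzero $\ell$-product. Order the gates so that $F=F_1$ has the fewest non-monomial irreducible factors. For $j\ge2$, let $\mathcal Q_j$ be the set of non-monomial irreducible factors of $F_j$ that do not divide $F$.

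**Each $\mathcal Q_j$ has at least $m$ elements.** Suppose $|\mathcal Q_j|<m$, and let $D=\gcd(F,F_j)$. Then $F_j/D$ has fewer than $m$ non-monomial irreducible factors. By the choice of $F$, so does $F/D$. Both quotients are therefore $2^{(m-1)\ell}$-sparse, and neither shares a variable with $D$. So
$$F+F_j=D\cdot(F/D+F_j/D)$$
is an $m\ell$-product, and (1) holds, a contradiction.

**A starting point.** Let $Q\in\bigcup_j\mathcal Q_j$, and let $y$ be its *last variable*, the one of largest index. Write $Q=Q_0+yQ_1$ with $Q_0,Q_1$ free of $y$. Both are nonzero, because $Q$ is irreducible and is not a monomial. Put
$$R_Q=Q_1F-Q\,\partial_yF .$$
This is nonzero, because the irreducible $Q$ divides neither $Q_1$ nor $F$.

Write $F=(P_0+yP_1)U$, where $P_0+yP_1$ is the irreducible factor containing $y$, or $1$ if there is none. Then $R_Q=(Q_1P_0-Q_0P_1)U$. So $R_Q$ is free of $y$ and is a product of $2^{2\ell}$-sparse polynomials.

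There are at most $(2k-1)n$ polynomials $Q$. Hence
$$\Phi=x_1\cdots x_n\cdot F\cdot\prod_Q Q_0Q_1R_Q$$
has degree at most $2n+(2k-1)n\cdot4n\le8kn^2$. Lemma 3.4 gives $a\in H_{2\ell}$ with $\Phi(a)\ne0$. In particular $a\in(\mathbb K^*)^n$.

Let $a^Q$ be $a$ with the last variable of $Q$ reset to $\beta_Q=-Q_0(a)/Q_1(a)\ne0$. Then
$$F(a)\ne0,\qquad Q(a^Q)=0,\qquad F(a^Q)\ne0. \tag{$*$}$$
The last assertion holds because $Q_1(a)F(a^Q)=R_Q(a^Q)=R_Q(a)\neq0$.

**Choosing $b$.** We substitute nonzero values $b_1,\dots,b_n$ into $F$ in this order, keeping the restricted polynomial nonzero. Each gate $F_j$ with $j\ge2$ has a score, initially $0$.

At step $i$, call a pair $(j,Q)$ with $Q\in\mathcal Q_j$ *available* if:

- the score of $F_j$ is less than $2\ell+1$;
- $x_i$ is the last variable of $Q$; and
- $b$ agrees with $a$ on the other variables of $Q$.

If some pair is available, choose one and let $d=\beta_Q$. Otherwise let $d=a_i$. In both cases $d\neq0$. Now proceed as follows.

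- If setting $x_i=d$ keeps the restriction of $F$ nonzero, put $b_i=d$. If a pair $(j,Q)$ was chosen, call $i$ a *hit* and add $1$ to the score of $F_j$. In that case $Q(b)=Q(a^Q)=0$.
- Otherwise call $i$ a *miss*, and pick any $b_i\notin\{0,d\}$. The restriction of $F$ has degree at most one in $x_i$, so no value other than $d$ kills it.

At the end $b\in(\mathbb K^*)^n$ and $F(b)\ne0$. Call the hits and misses *marked*. If $i$ is unmarked, then no pair was available at step $i$, and $b_i=a_i$.

**Few indices are marked.** There are at most $(r-1)(2\ell+1)$ hits.

At a miss $i$, setting $x_i=d$ kills the current restriction of the irreducible factor $P$ of $F$ that contains $x_i$. That restriction is thus $(x_i-d)V$ with $V$ free of $x_i$. As $d\ne0$, it has $2\|V\|$ monomials before the step and $\|V\|$ after it. Since $\|P\|\le 2^\ell$ and $P$ never becomes zero, the variables of $P$ include at most $\ell$ misses.

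Moreover, the first marked variable of $P$ is not a miss. If it were, $b$ would agree with $a$ on the earlier variables of $P$. Then $P$ would vanish at the point obtained from $a$ by setting $x_i=d$. That point is $a$ or some $a^Q$, contradicting $(*)$.

So every irreducible factor of $F$ that contains a miss also contains a hit. These factors are variable-disjoint, so the number of marked indices is at most
$$(r-1)(2\ell+1)(\ell+1)\le(2k-1)\cdot6\ell^2\le m-2\ell .$$
Since $a\in H_{2\ell}$, it follows that $b\in H_m$.

**The other gates vanish on the ball.** Fix $j\ge2$. The set $\mathcal Q_j$ has at least $m$ variable-disjoint members, so some $Q\in\mathcal Q_j$ has no marked variable. When we reached the last variable of $Q$, the pair $(j,Q)$ was not available. The only possible reason is that $F_j$ already had score $2\ell+1$.

Thus $2\ell+1$ distinct members of $\mathcal Q_j$ vanish at $b$. Any point of $B(b,2\ell)$ agrees with $b$ on all variables of at least one of them, so $F_j$ vanishes there. This proves (2). $\square$

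## 5 The Reconstruction Algorithm

The algorithm uses one subroutine, constructed in Lemma 5.3. For a multilinear $g$ and a point $b\in(\mathbb K^*)^n$, the call $\mathrm{Learn}(g,b,\ell)$ takes time $q^{O(\ell)}$ and always returns an $\ell$-product in factored form. If $g$ agrees on $B(b,2\ell)$ with an $\ell$-product $F$ such that $F(b)\ne0$, it returns $F$.

Set
$$\ell_0=\lceil\log s\rceil,\qquad \ell_{i+1}=12k\ell_i^3,\qquad t=12k\ell_{2k-1}^2,\qquad H=H_t\cap(\mathbb K^*)^n .$$
When Lemma 4.2 is applied with $\ell=\ell_i$ and $i\le2k-1$, we have $m\ell=\ell_{i+1}$, and the point $b$ lies in $H$.

> **Algorithm 1: Reconstruct**
>
> $\mathrm{List}(g,r,i)$:
> 1. If $r=0$, return the list containing only the empty sum.
> 2. *(Merge.)* Set $L\leftarrow\mathrm{List}(g,r-1,i+1)$.
> 3. *(Isolate.)* For each $b\in H$, set $F\leftarrow\mathrm{Learn}(g,b,\ell_i)$, and add $F+C'$ to $L$ for every $C'\in\mathrm{List}(g-F,r-1,i)$.
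> 4. Return $L$.
>
> **Output** any circuit in $\mathrm{List}(C,k,0)$ that agrees with $C$ on $H$.

Every $g$ that occurs is $C$ minus explicitly known gates, so it is multilinear and we can evaluate it.

**Theorem 5.1.** *If $C$ computes a member of $\mathcal C(k,\ell_0)$, then Algorithm 1 runs in time $q^{O(kt)}$ and outputs a circuit equivalent to $C$. The output has $u\le k$ gates, each of which is an $\ell_{k-u}$-product.*

*Proof.* **The list contains a correct circuit.** We show by induction on $r$ that if $r+i\le k$ and $g\in\mathcal C(r,\ell_i)$, then some circuit in $\mathrm{List}(g,r,i)$ computes $g$. For $r=0$ we have $g=0$. For $r\geq1$, apply Lemma 4.2. In case (1), line 2 finds such a circuit. In case (2), line 3 learns the gate $F$ at the point $b$ given by the lemma, and the recursive call finds a circuit for $g-F$.

**The gates are small.** A circuit in $\mathrm{List}(C,k,0)$ with $u$ gates arises from $u$ uses of line 3 and $k-u$ uses of line 2. Only line 2 raises $i$, so all of its gates are $\ell_{k-u}$-products.

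**No incorrect circuit passes the test.** Let $C'$ be a listed circuit with $u$ gates, and suppose $g=C-C'$ is a nonzero polynomial. Then $g\in\mathcal C(2k-j,\ell_j)$ for $j=k-u$. Take the largest $j\le 2k$ for which this membership holds. Since $g\ne0$, we have $j\le2k-1$. By maximality, case (1) of Lemma 4.2 fails for $r=2k-j$ and $\ell=\ell_j$. Case (2) then gives $b\in H$ with $g(b)=F(b)\ne0$.

**Runtime analysis.** The recursion has depth $k$ and branching at most $1+q^{2t}$. Since $n,k<q$, each call to Learn and each final test costs $q^{O(t)}$. So does constructing $\mathbb K$ and $H$ by enumeration. The total is $q^{O(kt)}$. $\square$

*Proof of Theorem 1.* We have $4k\ell_{i+1}\le(4k\ell_i)^3$, so $4k\ell_i\le(8k\log s)^{3^i}$. Therefore
$$kt\le(4k\ell_{2k-1})^2\le(8k\log s)^{2\cdot3^{2k-1}}.$$
Also $q\le8kn^3|\mathbb F|\le|\mathbb F|^{O(\log s)}$. Since $2\cdot3^{2k-1}+1\le9^k$, the running time is $|\mathbb F|^{O(N)}$. The output is a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit over $\mathbb F$ of size $O(kn2^{\ell_{k-1}})\le 2^{O(N)}$.

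For the last sentence of the theorem, let $c\ge1$ be the constant in $O(N)$, and assume $(\log s)^{7/9}\ge8c$. Then
$$8ck\log s\le(8c)^k\log s\le(\log s)^{1+7k/9}\le(\log s)^{(16/9)^k}.$$
Raising this to the power $9^k$ gives $cN\le(\log s)^{16^k}\le(\log s)^{f(k)}$, because $4k\le2^{k+1}$. $\square$

### 5.1 Learning a Gate from a Ball

It remains to construct Learn. We first recover a single sparse polynomial, and then a product. As $n<q$, a ball of radius $\rho\ge1$ has $q^{O(\rho)}$ points, so we can afford to query all of them.

**Lemma 5.2.** *Let $b\in(\mathbb K^*)^n$ and $\ell\ge0$. At most one $2^\ell$-sparse multilinear polynomial over $\mathbb K$ matches a given table of values on $B(b,\ell+1)$. In deterministic time $q^{O(\ell+1)}$ we can return it if it exists, and return $0$ otherwise.*

*Proof.* The difference of two distinct solutions is nonzero and $2^{\ell+1}$-sparse. By Lemma 3.2 it has a nonzero restriction to at most $\ell+1$ variables around $b$. Being multilinear, it is then nonzero somewhere on the ball. This proves uniqueness.

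The algorithm is recursive. It returns $0$ when $\ell=-1$; otherwise, when $n=0$, it returns the single table entry. In general, write the unknown polynomial as $P=P_0+x_nP_1$, and let $R=P_0+b_nP_1$.

Around $(b_1,\dots,b_{n-1})$, the table gives the values of $R$ to radius $\ell+1$. It also gives those of $P_0$ and of $P_1=(R-P_0)/b_n$ to radius $\ell$. Recurse on the table for $R$ with parameter $\ell$, and on the other two with parameter $\ell-1$. Call the answers $\hat R,\hat P_0,\hat P_1$.

If $P$ exists, then $\hat R=R$. Also, at least one of $P_0,P_1$ is $2^{\ell-1}$-sparse, and that one is recovered correctly. So $P$ is one of
$$\hat P_0+x_n(\hat R-\hat P_0)/b_n,\qquad \hat R+(x_n-b_n)\hat P_1 .$$
Return a candidate that is $2^\ell$-sparse and matches the table, or $0$ if there is none.

A path in the recursion tree has at most $n$ steps. At most $\ell+1$ of them lower the parameter, each in one of two ways. So the tree has at most $(2n+1)^{\ell+1}$ leaves, and each node costs $q^{O(\ell+1)}$. $\square$

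**Lemma 5.3.** *There is a deterministic procedure $\mathrm{Learn}(g,b,\ell)$ that takes a black box for a multilinear $g$, a point $b\in(\mathbb K^*)^n$ and an integer $\ell\ge1$, and returns an $\ell$-product in factored form in time $q^{O(\ell)}$. If $g$ agrees on $B(b,2\ell)$ with an $\ell$-product $F$ such that $F(b)\ne0$, it returns $F$.*

*Proof.* For distinct variables $x,y$, put
$$\Delta_{xy}(h)=h\cdot\partial_x\partial_yh-\partial_xh\cdot\partial_yh .$$
This operator commutes with substituting constants for the other variables.

Form a graph on the variables by joining $x$ and $y$ if $\Delta_{xy}(g_{b,J})\ne0$ for some $J\ni x,y$ with $|J|\le2\ell$. For each connected component $I$, run Lemma 5.2 on the values of $g_{b,I}$ within distance $\ell+1\le2\ell$ of $(b_i)_{i\in I}$. Divide the result by its lexicographically leading coefficient to get $P_I$. Return
$$\gamma\prod_IP_I,\qquad\text{where }\gamma=g(b)\Big/\prod_IP_I(b).$$
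If a division by zero occurs, or if $\gamma$ or a coefficient of some $P_I$ lies outside $\mathbb F$, return $0$ instead. The result is always an $\ell$-product, and the time is $q^{O(\ell)}$.

Now suppose $F$ is as in the statement, so that $g_{b,J}=F_{b,J}$ whenever $|J|\le2\ell$. We claim that $x$ and $y$ are joined exactly when they occur in the same irreducible factor of $F$.

If they do not, then $F=UV$ with $U$ free of $y$ and $V$ free of $x$. This gives $\Delta_{xy}(F)=0$, so they are not joined.

If both occur in the irreducible factor $P$, write $F=PU$, so that $\Delta_{xy}(F)=U^2\Delta_{xy}(P)$. We have $\Delta_{xy}(P)\ne0$, since otherwise $P$ would divide one of $\partial_xP,\partial_yP$, which are nonzero and of smaller degree. Write
$$P=P_{00}+xP_{10}+yP_{01}+xyP_{11},\qquad\text{so that}\qquad\Delta_{xy}(P)=P_{00}P_{11}-P_{10}P_{01}.$$
Then
$$\|\Delta_{xy}(P)\|\le\big(\|P_{00}\|+\|P_{10}\|\big)\big(\|P_{11}\|+\|P_{01}\|\big)\le\|P\|^2/4\le2^{2\ell-2}.$$
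Apply Lemma 3.2 to $\Delta_{xy}(P)$ at $b$, and add $x,y$ to the resulting set. We obtain $J\ni x,y$ with $|J|\le2\ell$ and $\Delta_{xy}(P)_{b,J}\ne0$. Also $U_{b,J}\ne0$, because $U(b)\ne0$. So $x$ and $y$ are joined, which proves the claim.

Each component $I$ is thus either the variable set of an irreducible factor of $F$, or a single variable absent from $F$. Since $F(b)\ne0$, the restriction $F_{b,I}$ is accordingly a nonzero scalar multiple of that factor, or a nonzero constant. It is $2^\ell$-sparse, so Lemma 5.2 recovers it. After normalization, $P_I$ is that factor with leading coefficient $1$, or the constant $1$, and so it lies over $\mathbb F$. Finally, $\gamma$ is the leading coefficient of $F$, and the procedure returns $F$. $\square$

## 6 Open Questions

- **Larger fields.** The algorithm finds the roots $\beta_Q$ by enumerating field elements. Can an isolating point be found in time polynomial in $\log|\mathbb F|$, or in characteristic zero? Over finite fields, a deterministic proper algorithm of this kind would also compute square roots [Vol16], so one should expect to use randomness.

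- **Polynomial time.** Our method is quasi-polynomial even for $k\le2$, and its hitting set is larger than that of [SV18]. Can reconstruction be done in time polynomial in $s$ and $|\mathbb F|$ for every fixed $k$?

## References

[BS25] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. *ICALP*, 2025.

[BSV20] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction of depth-4 multilinear circuits. *SODA*, 2020. ECCC Report TR19-104.

[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. *STOC*, 2021. arXiv:2105.01751.

[Dum04] I. Dumer. Recursive decoding and its performance for low-rate Reed–Muller codes. *IEEE Trans. Inform. Theory*, 50(5), 2004.

[For15] M. A. Forbes. Deterministic divisibility testing via shifted partial derivatives. *FOCS*, 2015.

[FSV17] M. A. Forbes, A. Shpilka, and B. L. Volk. Succinct hitting sets and barriers to proving algebraic circuits lower bounds. *STOC*, 2017. arXiv:1701.05328.

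[GKL12] A. Gupta, N. Kayal, and S. V. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. *STOC*, 2012.

[KMSV13] Z. S. Karnin, P. Mukhopadhyay, A. Shpilka, and I. Volkovich. Deterministic identity testing of depth-4 multilinear circuits with bounded top fan-in. *SIAM J. Comput.*, 42(6), 2013.

[KP18] S. Kopparty and A. Potukuchi. Syndrome decoding of Reed–Muller codes and tensor decomposition over finite fields. *SODA*, 2018. arXiv:1712.06039.

[KS01] A. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.

[KS09] Z. S. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. *CCC*, 2009.

[KST26] N. Kaplan, A. Shpilka, and Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. *ITCS*, 2024. arXiv:2209.04177.

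[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM J. Comput.*, 38(6), 2009.

[SSV25] S. Saraf, D. Shringi, and N. Varadarajan. Reconstruction of depth-3 arithmetic circuits with constant top fan-in. ECCC Report TR25-222, 2025.

[SV10] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.

[SV15] A. Shpilka and I. Volkovich. Read-once polynomial identity testing. *Computational Complexity*, 24(3), 2015.

[SV18] S. Saraf and I. Volkovich. Black-box identity testing of depth-4 multilinear circuits. *Combinatorica*, 38(5), 2018.

[Vol16] I. Volkovich. A guide to learning arithmetic circuits. *COLT*, 2016.

[Vol17] I. Volkovich. On some computations on sparse polynomials. *APPROX-RANDOM*, 2017.
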